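# Backtracking can trap the composite Gauss-Newton method at saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract.** On tame problems, bounded sequences of the composite Gauss-Newton method with backtracking converge to critical points, and the proximal parameter takes finitely many values [13]. Used alone, each of these values makes smooth strict saddles unstable. We show that switching between them can have the opposite effect. For an open set of problems and an open set of initial points, the parameter locks into a cycle of length three and the iterates converge linearly to a nondegenerate saddle. This occurs for every choice of the parameters of the method, as soon as the outer function has a smooth curved piece of level set. It also occurs for Marquardt's original algorithm. For least squares in $n$ variables, the saddles that can trap the backtracking method in this stable way are exactly those of index $1,\dots,n-2$. The value function excludes higher indices and shorter cycles.

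## 1. Introduction

The composite Gauss-Newton method minimizes $g\circ F$, with $g$ convex and $F$ smooth, by linearizing $F$ at the current point [1]. Pauwels [13] studied a proximal version whose parameter $\mu_k$ is selected by backtracking. Using the value function of the subproblem, he proved that on tame problems the iterates either tend to infinity or converge to a critical point. In the second case $\mu_k$ takes finitely many values, but it need not settle on one of them. His proof shows that this switching does not harm convergence. We ask whether it affects the nature of the limit: can it lead the method to a saddle point that each value, used alone, would avoid?

The literature suggests a negative answer. Gradient descent avoids strict saddles from almost every initial point when the step size is small and constant [5, 6]. The same holds for various prescribed step size schedules [11, 12], and for an Armijo search modified so that the step size eventually stabilizes [10]. For the composite method with a fixed parameter, Davis and Drusvyatskiy [2] proved that active strict saddles are unstable fixed points. Attracting saddles do appear in these works, but they are fragile. They disappear under a small tilt of the objective [2, Section 1.1] or a small change of the step size [10, Remarks 6 and 12].

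We prove that the answer is positive and that **no genericity assumption restores avoidance**. The attraction persists under all small $C^2$ perturbations of $F$, and under small changes of the parameters and of the initial point. It occurs for quadratic maps $F$, for every Morse index between $1$ and $n-2$, and for Marquardt's algorithm [8] with its recommended constants. Conversely, for analytic $g$ and almost every base parameter, saddles of index at least $n-1$ are avoided, and cycles of length one or two cannot cause attraction. To our knowledge these results are new, even for least squares.

The mechanism relies on the composite structure. Changing $\mu$ rotates the Gauss-Newton step as well as shortening it, so the linearized iterations do not commute. It is classical that switching or vibration can stabilize an unstable system [7, 9], and [11, Remark 2.7] gives a nilpotent product of three unstable matrices. Here the matrices must all come from one objective, and the switching must be produced by the descent test itself.

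Section 2 states the results and Section 3 collects preliminary facts. Section 4 introduces stable cycles and reduces their construction to a few inequalities. The main results are proved in Section 5.

## 2. Problem setting and main results

We study the problem
$$\min_{x\in\mathbb R^n} f(x):=g(F(x)).$$

**Assumption 1.** The function $g:\mathbb R^m\to\mathbb R$ is convex, and the map $F:\mathbb R^n\to\mathbb R^m$ is $C^2$.

As in [13], the model, the iteration mapping and the value function are
$$h(x,y)=g\big(F(x)+\nabla F(x)(y-x)\big),$$
$$p_\mu(x)=\operatorname*{argmin}_y\Big\{h(x,y)+\frac\mu2\|y-x\|^2\Big\},\qquad V_\mu(x)=\min_y\Big\{h(x,y)+\frac\mu2\|y-x\|^2\Big\}.$$

> **Composite Gauss-Newton**
>
> The data are $x_0\in\mathbb R^n$, $\underline\mu>0$, $\tau>1$ and $\sigma\in[0,1]$. For $k\ge0$:
>
> **Step 1.** Let $\mu_k$ be the smallest $\mu\in\Theta:=\{\underline\mu\tau^i:i\ge0\}$ such that
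> $$f(x_k)-f(p_\mu(x_k))\ \ge\ \sigma\big(f(x_k)-V_\mu(x_k)\big).\tag{1}$$
> **Step 2.** Set $x_{k+1}=p_{\mu_k}(x_k)$.

For $\sigma=1$ the test reads $f(p_\mu(x_k))\le V_\mu(x_k)$, and this is exactly the method of [13] without constraints. Smaller values of $\sigma$ weaken the test. By [13, Lemma 4.1], whose proof does not use tameness, the method is well defined and $\mu_k$ is bounded whenever $x_k$ is. The values $f(x_k)$ are nonincreasing.

Let $\bar x$ be a critical point near which $f$ is $C^2$. Its *index* is the number of negative eigenvalues of $\nabla^2f(\bar x)$. It is a *strict saddle* if the index is positive, and it is *nondegenerate* if the Hessian is invertible.

**Definition 1.** The function $g$ has *$\ell$ curved directions* if it is $C^2$ near some point $\bar y$ with $\nabla g(\bar y)\ne0$, and the restriction of the quadratic form $\nabla^2g(\bar y)$ to $\nabla g(\bar y)^\perp$ has rank at least $\ell$.

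The Euclidean norm, its square and the log-sum-exp function all have $m-1$ curved directions. Below, closeness of maps refers to the $C^2$ norm on a suitable compact set, and balls have positive radius.

**Theorem 2.1.** *Let $1\le q\le n-2$ and assume that $g$ has $\min\{q,2\}$ curved directions. Fix $\underline\mu>0$, $\sigma\in[0,1]$ and $\tau>2-\sigma$. There exist a quadratic map $F_0:\mathbb R^n\to\mathbb R^m$ and a closed ball $U$ with the following property.*

*For every $F$ close enough to $F_0$ and every $x_0\in U$, the sequence $x_k$ converges R-linearly to a nondegenerate saddle of index $q$, and $\mu_k$ has period three. This remains true after small changes of $\underline\mu$ and $\tau$.*

For the method of [13], every $\tau>1$ is covered. The map $F_0$ is polynomial, so it meets the tameness assumption of [13]. Spreading out a random initial point does not provide a guarantee either.

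**Corollary 2.2.** *In Theorem 2.1, let $g=\frac12\|\cdot\|^2$, and let $X\subset\mathbb R^n$ be any compact set. There is a polynomial map such that, for every $F$ close enough to it, the method converges to a nondegenerate saddle of index $q$ from every $x_0\in X$.*

Marquardt's algorithm [8] for least squares uses a different rule. With $J=\nabla F(x_k)$, its step $d$ solves
$$\big(J^TJ+\lambda\operatorname{Diag}(J^TJ)\big)d=-J^TF(x_k).$$
It starts from $\lambda=10^{-2}$. Each iteration first divides $\lambda$ by $10$, then multiplies it by $10$ as often as needed for the objective not to increase.

**Theorem 2.3.** *There exist a quadratic map $F_0:\mathbb R^3\to\mathbb R^3$ and a closed ball $U$ such that, for every $F$ close enough to $F_0$ and every $x_0\in U$, Marquardt's algorithm converges R-linearly to a nondegenerate strict saddle of $\frac12\|F\|^2$.*

The last result shows that the period and the range of indices in Theorem 2.1 are optimal.

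**Theorem 2.4.** *Under Assumption 1, let $g$ be real analytic and fix $\tau>1$. For almost every $\underline\mu>0$ there is a null set $Z\subset\mathbb R^n$ with the following property. If $x_0\notin Z$ and the composite Gauss-Newton method converges to a strict saddle $\bar x$, then:*

1. *$\mu_{k+2}\neq\mu_k$ for infinitely many $k$;*
2. *when $\sigma=1$, the index of $\bar x$ is at most $n-2$.*

**Remark 1.** On a least-squares problem in two variables, the method of [13] thus avoids strict saddles for almost every $(\underline\mu,x_0)$. With three variables and two residuals, it fails to do so on an open set of problems.

**Remark 2.** The proof of item 1 uses only that $\mu_k\in\Theta$. This gives a remedy, analogous to that of [10]: start the search at $\mu_{k-1}$ instead of $\underline\mu$. Along a convergent sequence, $\mu_k$ is then nondecreasing and bounded, hence eventually constant. In the setting of Theorem 2.4, strict saddles of every index are then avoided.

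## 3. Notations and preliminary results

### 3.1. Notations

We set $\theta=2-\sigma\in[1,2]$. Given symmetric matrices $G\succeq0$ and $H$, and $\mu>0$, let
$$M_\mu=G+\mu I,\qquad P_\mu=M_\mu^{-1},\qquad T_\mu=I-P_\mu H,$$
$$Q_\mu(x)=(P_\mu Hx)^T(\theta M_\mu-H)(P_\mu Hx).$$

We say that the problem is *$\delta$-close to $(G,H)$* on an open ball $B=B(\bar x,r)$ if $\nabla f(\bar x)=0$, the functions $f$ and $h(x,\cdot)$, $x\in B$, are $C^2$ on $B$, and
$$\|\nabla^2f(x)-H\|\le\delta,\qquad\|\nabla^2_{yy}h(x,y)-G\|\le\delta\qquad(x,y\in B).$$
Suppose that $\bar x$ is critical and $g$ is $C^2$ near $F(\bar x)$. Then for each $\delta>0$ this property holds on a small ball, with
$$G=\nabla F(\bar x)^T\nabla^2g(F(\bar x))\nabla F(\bar x),\qquad H=\nabla^2f(\bar x).\tag2$$

### 3.2. Results from local analysis

**Lemma 3.1.** *Fix $G,H,\mu$. There is $c_0\in(0,1)$ with the following property. If $\delta\le c_0$, the problem is $\delta$-close to $(G,H)$ on $B(\bar x,r)$, and $\|x-\bar x\|\le c_0r$, then $d=p_\mu(x)-x$ satisfies*
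$$d=-P_\mu H(x-\bar x)+O(\delta\|x-\bar x\|),\tag3$$
$$f(x)-V_\mu(x)=\tfrac12d^TM_\mu d+O(\delta\|d\|^2),\tag4$$
$$V_\mu(x)-f(p_\mu(x))=\tfrac12d^T(M_\mu-H)d+O(\delta\|d\|^2).\tag5$$
*The constants depend only on $G,H,\mu$. In particular, at the point $x$, the left side of (1) minus its right side equals*
$$\tfrac12Q_\mu(x-\bar x)+O(\delta\|x-\bar x\|^2).\tag6$$

**Proof.** Let $\psi(y)=h(x,y)+\frac\mu2\|y-x\|^2$. Then $\psi(x)=f(x)$ and
$$\nabla\psi(x)=\nabla f(x)=H(x-\bar x)+O(\delta\|x-\bar x\|).$$
Strong convexity gives $\|d\|\le\|\nabla f(x)\|/\mu$. For small $c_0$, the segment $[x,x+d]$ therefore lies in $B(\bar x,r)$, where $\nabla^2\psi=M_\mu+O(\delta)$.

Expanding $\nabla\psi$ and $\psi$ at the minimizer $x+d$ gives (3) and (4). Expanding $\psi-f$ at $x$ gives (5). Finally, (6) is $(1-\sigma)$ times (4) plus (5), with $d$ given by (3). ∎

**Remark 3.** The same proof applies if $\mu\|y-x\|^2$ is replaced by $(y-x)^TW(y-x)$, where $W=\mu I+O(\delta)$ is symmetric and may depend on $x$.

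We also use the following form of the center-stable manifold theorem.

**Theorem 3.2** ([3, Theorem 5.1], see also [10, Theorem 5]). *Let $\bar x$ be a fixed point of a $C^1$ map $\Phi:\mathbb R^n\to\mathbb R^n$. Suppose that $\nabla\Phi(\bar x)$ has an eigenvalue of modulus greater than $1$. Then $\bar x$ has an open neighborhood such that the points whose forward orbit stays in it form a null set.*

### 3.3. Results from linear algebra

Two steps cannot stabilize a saddle.

**Lemma 3.3.** *Let $P_1,P_2\succ0$, and let $H$ be symmetric with a negative eigenvalue. Then $(I-P_2H)(I-P_1H)$ has a real eigenvalue greater than $1$.*

**Proof.** Both factors fix $\ker H$. The induced maps on $\mathbb R^n/\ker H\simeq\operatorname{range}H$ have the same form, with each $P_i$ replaced by its compression to that range. So we may assume that $H$ is invertible. Consider the quadratic forms
$$\Psi_\rho(x,y)=x^T(H-HP_1H)x+y^T(H-HP_2H)y-2\rho\,x^THy.$$
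For large $\rho$, the form $\Psi_\rho$ has $n$ positive and $n$ negative eigenvalues. On the other hand,
$$\Psi_1(x,y)=(x-y)^TH(x-y)-(Hx)^TP_1Hx-(Hy)^TP_2Hy.$$
If $e^THe<0$, this is negative definite on the $(n+1)$-dimensional space $\{x-y\in\mathbb Re\}$. Hence $\Psi_\rho$ is degenerate for some $\rho>1$.

A nonzero vector $(x,y)$ of its kernel satisfies $(I-P_1H)x=\rho y$ and $(I-P_2H)y=\rho x$. Thus $x\ne0$ is an eigenvector of the product, with eigenvalue $\rho^2$. ∎

The next lemma is a form of pole placement by a rank-one term. It allows a cycle of length three to handle any index.

**Lemma 3.4.** *Let $C\succ0$ be a $q\times q$ matrix, and let $a,b\in\mathbb R^q$ satisfy $a^TC^{-1}b>0$. If $q\ge2$, assume that $a$ and $b$ are linearly independent. Then there exist $s>0$ and $N\succ0$ such that $2$ is the only eigenvalue of $N(s\,ba^T-C)$.*

**Proof.** The case $q=1$ is immediate, so let $q\ge2$. The statement is invariant under positive rescalings of $a$ and $b$. It is also invariant under $(C,a,b)\mapsto(A^TCA,A^Ta,A^Tb)$ for invertible $A$: if $N$ works for the new data, then $ANA^T$ works for the old. It therefore suffices to take $C=I$ and to treat one pair $(a,b)$ for each angle $\vartheta\in(0,\pi/2)$.

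For distinct $N_1,\dots,N_q>0$ and $\varepsilon\ge0$, partial fractions give
$$\frac{(\lambda-\varepsilon)^q}{\prod_i(\lambda+N_i)}=1-\sum_i\frac{N_ic_i}{\lambda+N_i},\qquad c_i=\frac{(N_i+\varepsilon)^q}{N_i\prod_{j\ne i}(N_i-N_j)}\neq0.$$
When $\varepsilon=0$ and $N_q\to\infty$ with the other $N_i$ fixed, the vector $(c_i)$ tends to $(0,\dots,0,1)$. We can thus fix the $N_i$, and then $\varepsilon>0$, so that $\sum c_i>\cos\vartheta\sum|c_i|$.

Set $a_i=|c_i|^{1/2}$ and $b_i=c_i/a_i$. The cosine of the angle between $a$ and $b$ is $\sum c_i/\sum|c_i|$. Now multiply $a_1$ by $t$ and divide $b_1$ by $t$. The products $a_ib_i$ do not change, and the cosine tends to $0$ as $t\to\infty$. So some $t$ gives the angle $\vartheta$. For $N=\operatorname{diag}(N_i)$,
$$\det\big(\lambda I-N(ba^T-I)\big)=\prod_i(\lambda+N_i)\Big(1-\sum_i\frac{N_ia_ib_i}{\lambda+N_i}\Big)=(\lambda-\varepsilon)^q.$$
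Multiplying $N$ by $2/\varepsilon$ completes the proof. ∎

## 4. Stable cycles and fundamental properties

A *cycle* consists of three positive numbers $\nu_1,\nu_2,\nu_3$ and three finite sets $\Sigma_1,\Sigma_2,\Sigma_3\subset(0,\infty)$. In phase $i$, the values in $\Sigma_i$ are to be rejected and $\nu_i$ is to be accepted.

**Definition 2.** A cycle is *stable for $(G,H)$* if the following conditions hold.

1. The matrix $T=T_{\nu_3}T_{\nu_2}T_{\nu_1}$ has a simple eigenvalue $\rho\in(0,1)$, and its other eigenvalues have modulus less than $\rho$.
2. For a corresponding eigenvector $\xi_1$, and for $\xi_2=T_{\nu_1}\xi_1$ and $\xi_3=T_{\nu_2}\xi_2$,
$$Q_{\nu_i}(\xi_i)>0,\qquad Q_\mu(\xi_i)<0\quad\text{for }\mu\in\Sigma_i,\qquad i=1,2,3.$$

Stability is preserved by cyclic shifts of the phases and by orthogonal changes of coordinates. Note that if $G$ commutes with $H$ and $H$ has a negative eigenvalue, the $T_\mu$ share an expanding eigenvector, so no cycle is stable. This applies in particular to gradient descent, where $G=0$.

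**Lemma 4.1.** *Given a stable cycle for $(G,H)$, there is a nonempty open cone $\mathcal C$ such that the following holds for all small $\delta>0$. Suppose that the problem is $\delta$-close to $(G,H)$ on $B(\bar x,r)$ and that $x_0-\bar x\in\mathcal C\cap B(0,\delta r)$. Apply $p_{\nu_1},p_{\nu_2},p_{\nu_3}$ cyclically to $x_0$. Then the iterates converge R-linearly to $\bar x$. At every iterate in phase $i$, the value $\nu_i$ passes test (1) and all values in $\Sigma_i$ fail it.*

**Proof.** Take $\bar x=0$. Write $x=c\xi_1+e$, with $e$ in the $T$-invariant complement of $\mathbb R\xi_1$. Choose a norm on this complement such that $|Te|\le\rho'|e|$ for some $\rho'<\rho$.

Fix $\eta>0$ so small that the inequalities of Definition 2 hold with a uniform margin when $\xi_1$ is replaced by $\xi_1+e$, $|e|\le\eta$, and $\xi_2,\xi_3$ by its successive images. Set $\mathcal C=\{|e|<\eta c\}$.

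Let $x\in\mathcal C$ with $c\le c_1r$, where $c_1$ is a small constant. Lemma 3.1 applies to the three steps from $x$ and to all their trial values. By (3), the iterates differ from the linear ones by $O(\delta c)$. By (6), all tests have the prescribed outcome when $\delta$ is small. After the three steps,
$$c^+=\rho c+O(\delta c),\qquad|e^+|\le\rho'\eta c+O(\delta c).$$
For small $\delta$, the new point lies in $\mathcal C$ and $c^+\le\frac{1+\rho}2c$. The argument can therefore be repeated indefinitely. Finally, $\|x_0\|<\delta r$ implies $c\le c_1r$ when $\delta$ is small. ∎

**Lemma 4.2.** *Suppose that a cycle is stable for $(G,H)$, that $H$ is invertible, and that $g$ has $\operatorname{rank}G$ curved directions. There exist a quadratic map $F_0$ and a closed ball $U$ such that the conclusions of Lemma 4.1 hold for every $F$ close enough to $F_0$ and every $x_0\in U$. The limit is a nondegenerate critical point with the same index as $H$.*

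**Proof.** Take $\bar y$ from Definition 1 and let $v=\nabla g(\bar y)$. The rank assumption provides $A\in\mathbb R^{m\times n}$ with $A^Tv=0$ and $A^T\nabla^2g(\bar y)A=G$. Set
$$F_0(x)=\bar y+Ax+\frac{x^T(H-G)x}{2\|v\|^2}\,v.$$
The origin is critical for $g\circ F_0$, and the matrices (2) at the origin are $G$ and $H$.

Take $\mathcal C$ and $\delta$ from Lemma 4.1. Choose $r$ so small that this problem is $\delta/2$-close to $(G,H)$ on $B(0,3r)$, with all relevant arguments of $g$ in the region where $g$ is $C^2$. Fix a closed ball $U\subset\mathcal C\cap B(0,\delta r)$.

Let $F$ be close to $F_0$ on $\bar B(0,2r)$. By the implicit function theorem, $g\circ F$ has a nondegenerate critical point $\bar x$ near $0$, with the same index as $H$. If $F$ is close enough, the problem is $\delta$-close to $(G,H)$ on $B(\bar x,r)$, and $U-\bar x\subset\mathcal C\cap B(0,\delta r)$. Lemma 4.1 applies. ∎

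These two proofs use the steps only through Lemma 3.1. They therefore also cover the modified proximal terms of Remark 3.

We now construct stable cycles with one fast coordinate, the others being slow. Given a cycle and a matrix
$$G=\begin{pmatrix}\omega&-\gamma^T\\-\gamma&\Lambda\end{pmatrix}\succeq0,\qquad\omega\in\mathbb R,$$
set
$$R_\mu=(\Lambda+\mu I)^{-1},\qquad\pi_\mu=\frac1{\omega+\mu-\gamma^TR_\mu\gamma},\qquad u_\mu=(R_\mu-R_{\nu_3})\gamma,\qquad\kappa=\frac1{\pi_{\nu_3}}.$$
The central object is the matrix
$$K=\sum_{i=1}^3R_{\nu_i}+\pi_{\nu_1}u_{\nu_1}u_{\nu_1}^T+\pi_{\nu_2}u_{\nu_2}u_{\nu_2}^T-\kappa\,\pi_{\nu_1}\pi_{\nu_2}\,u_{\nu_2}u_{\nu_1}^T.\tag7$$
We will see that one cycle acts on the slow coordinates as a gradient step preconditioned by $K$. Because of its last term, $K$ can be indefinite. Some coordinates can then move uphill toward the saddle, while the others provide the decrease required by (1).

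Given a nonzero vector $\phi$, define $t_1=0$ and
$$t_{i+1}=t_i-\kappa\pi_{\nu_i}(t_i+u_{\nu_i}^T\phi),\qquad\bar Q_\mu(t)=\theta\,\phi^TR_\mu\phi-\pi_\mu(\kappa\pi_\mu-\theta)(t+u_\mu^T\phi)^2.\tag8$$

**Lemma 4.3.** *Let $S$ be symmetric, and assume that:*

*(a) $SK\phi=\phi$, the eigenvalue $1$ of $SK$ is simple, and its other eigenvalues have real part greater than $1$;*

*(b) $\bar Q_{\nu_i}(t_i)>0$ and $\bar Q_\mu(t_i)<0$ for $\mu\in\Sigma_i$, $i=1,2,3$.*

*Then the cycle is stable for $(G,H_\varepsilon)$, where $H_\varepsilon=\operatorname{diag}(\kappa,\varepsilon S)$, for all small $\varepsilon>0$.*

**Proof.** By (a), $H_\varepsilon$ is invertible. Introduce coordinates $(t,z)$ by
$$-H_\varepsilon x=(t-\gamma^TR_{\nu_3}z,\ z).$$
Block elimination shows that the linear step $d=-P_\mu H_\varepsilon x$ is
$$d=\big(\alpha,\ R_\mu(z+\alpha\gamma)\big),\qquad\alpha=\pi_\mu(t+u_\mu^Tz),$$
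and that $d^TM_\mu d=z^TR_\mu z+\alpha^2/\pi_\mu$. In these coordinates, $T_\mu$ and $Q_\mu$ depend polynomially on $\varepsilon$. They are given by
$$t^+=t-\kappa\alpha+O(\varepsilon),\qquad z^+=z-\varepsilon SR_\mu(z+\alpha\gamma),\tag9$$
$$Q_\mu=\theta\big(z^TR_\mu z+\alpha^2/\pi_\mu\big)-\kappa\alpha^2+O(\varepsilon).\tag{10}$$

At $\varepsilon=0$, the coordinate $z$ does not move, and the step with parameter $\nu_3$ sends $t$ to $0$. Starting from $(0,z)$, the three successive values of $\alpha$ thus have zero sum. The first two are
$$\alpha_1=\pi_{\nu_1}u_{\nu_1}^Tz,\qquad\alpha_2=\pi_{\nu_2}(u_{\nu_2}^Tz-\kappa\alpha_1).$$
It follows that
$$\sum_iR_{\nu_i}(z+\alpha_i\gamma)=\sum_iR_{\nu_i}z+\alpha_1u_{\nu_1}+\alpha_2u_{\nu_2}=Kz.$$
Hence the matrix of $T$ in the coordinates $(t,z)$ is
$$\begin{pmatrix}O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&I-\varepsilon SK+O(\varepsilon^2)\end{pmatrix}.$$

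One eigenvalue tends to $0$. The total spectral projection associated with the others is analytic in $\varepsilon$ [4, Chapter II], so its range is a graph $t=\ell_\varepsilon^Tz$ with $\ell_\varepsilon=O(\varepsilon)$. On this graph, $T$ acts as $I-\varepsilon(SK+O(\varepsilon))$.

By (a), $T$ has a simple real eigenvalue $\rho=1-\varepsilon+o(\varepsilon)$. Its other eigenvalues have modulus at most $1-c\varepsilon$ for some $c>1$. The eigenvector for $\rho$ can be chosen to tend to $(0,\phi)$.

By (9), the coordinates of $\xi_i$ then tend to $(t_i,\phi)$. By (10), $Q_\mu(\xi_i)\to\bar Q_\mu(t_i)$. Condition (b) now gives the required signs. ∎

## 5. Proofs of the main results

### 5.1. Proof of Theorem 2.1

Multiplying $G$, $H$ and $\mu$ by the same positive constant preserves stability, so we construct the cycle for $\underline\mu=1$. For a large power $L$ of $\tau$, take
$$(\nu_1,\nu_2,\nu_3)=(1,\tau,L),\qquad\Sigma_i=\{\mu\in\Theta:\mu<\nu_i\}.$$
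We first treat $n=q+2$. All limits below are taken as $L\to\infty$.

*Choice of $G$.* Let $e_0,\dots,e_q$ be the standard basis of $\mathbb R^{q+1}$. Put $\ell=\min\{q,2\}$ and
$$\Lambda=\sum_{i=1}^{\ell}i\,e_ie_i^T,\qquad w=\sum_{i=1}^\ell e_i.$$
Let $C$, $a$ and $b$ be the restrictions of $R_1+R_\tau$, $R_1w$ and $R_\tau w$ to the coordinates $1,\dots,q$. Then $C$ is diagonal and $a^TC^{-1}b>0$. If $q\ge2$, the vectors $a$ and $b$ are independent, because
$$\frac{a_1}{a_2}=\frac32\neq\frac{2+\tau}{1+\tau}=\frac{b_1}{b_2}.$$
Take $s$ and $N$ from Lemma 3.4. They do not depend on $L$. Set
$$\gamma=\sqrt{s\tau/L}\;w,\qquad\omega=\sum_{i=1}^\ell\gamma_i^2/i.$$
Then $G$ is positive semidefinite of rank $\ell$. Uniformly for $\mu\ge1$,
$$\mu\pi_\mu=1+O(1/L),\qquad u_\mu=O(L^{-1/2}),\qquad u_\mu^Te_0=0.$$
Moreover $\kappa\sim L$, so (7) gives
$$K\to\operatorname{diag}\big(1+1/\tau,\ C-s\,ba^T\big).\tag{11}$$

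*The backtracking tests.* Fix $\beta\in(\theta,\tau\theta)$. Choose $\phi=e_0+\eta e_1$ so that $u_1^T\phi=\sqrt\beta\,L^{-3/2}$. Since $u_1^Te_1\sim\frac12\sqrt{s\tau/L}$, we have $\eta=O(1/L)$. Thus, uniformly for $\mu\ge1$,
$$u_\mu^T\phi=O(L^{-3/2}),\qquad\mu\,\phi^TR_\mu\phi\to1.$$
The recursion (8) yields
$$t_1=0,\qquad t_2\sim-\sqrt{\beta/L},\qquad t_3\sim\sqrt{\beta L}/\tau.$$
We check the three phases in turn.

- In phase 1, $\bar Q_1(t_1)\to\theta>0$.
- In phase 2, $\bar Q_1(t_2)\to\theta-\beta<0$ and $\bar Q_\tau(t_2)\to(\tau\theta-\beta)/\tau^2>0$.
- In phase 3, $\bar Q_L(t_3)>0$ because $\kappa\pi_L=1\le\theta$. For $1\le\mu\le L/\tau$ we have $\kappa\pi_\mu\ge\tau+o(1)$. Since $\tau>\theta$, uniformly in these $\mu$,
$$\mu\bar Q_\mu(t_3)\le\theta+o(1)-\big(\tau-\theta+o(1)\big)\beta L/\tau^2\to-\infty.$$

Condition (b) of Lemma 4.3 therefore holds for large $L$.

*Choice of $H$.* By (11), $\phi^TK\phi\to1+1/\tau$. Let $E_0$ be the matrix with columns $e_1,\dots,e_q$, and set
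$$E=E_0-\frac{\phi\,(K\phi)^TE_0}{\phi^TK\phi},\qquad S=\frac{\phi\phi^T}{\phi^TK\phi}-ENE^T.$$
The matrix $S$ is symmetric. Since $E^TK\phi=0$, we have $SK\phi=\phi$. Also $E\to E_0$, so
$$S\to\operatorname{diag}\Big(\frac{\tau}{1+\tau},-N\Big),\qquad SK\to\operatorname{diag}\big(1,\ N(s\,ba^T-C)\big).$$
The last matrix has eigenvalues $1,2,\dots,2$. For large $L$, condition (a) holds and $S$ has exactly $q$ negative eigenvalues. Fix such an $L$, and then a small $\varepsilon$. By Lemma 4.3, the cycle is stable for $(G,H_\varepsilon)$, and $H_\varepsilon$ is invertible with index $q$.

*Conclusion.* If $n>q+2$, append a zero block to $G$ and an identity block to $H_\varepsilon$. The matrix $T_1$ vanishes on the new coordinates. Stability, the rank of $G$ and the index are therefore unchanged.

Now apply Lemma 4.2. The set $\Sigma_i$ contains every value that the method tries before $\nu_i$, so the method follows the cycle. Small changes of $(\underline\mu,\tau)$ perturb the finitely many trial values only slightly, and are covered by Remark 3. ∎

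### 5.2. Proof of Corollary 2.2

We use a gluing argument similar to [10, Remark 6]. Take $F_0$, $r$ and $U$ from the preceding construction, and let $x_*$ be the center of $U$. After a translation, we may assume that $X$ is disjoint from $\bar B(0,2r)$. Fix $c$ with $c^2/2>\max_Ug\circ F_0$.

Choose a smooth map $F$ that equals $F_0$ near $\bar B(0,2r)$ and equals $(t\|x-x_*\|,c,0,\dots,0)$ near $X$. For $x\in X$,
$$p_{\underline\mu}(x)=x_*+\frac{\underline\mu}{t^2+\underline\mu}(x-x_*),\qquad V_{\underline\mu}(x)\ge c^2/2.$$
For large $t$, every $x\in X$ thus satisfies $p_{\underline\mu}(x)\in\operatorname{int}U$ and $f(p_{\underline\mu}(x))<V_{\underline\mu}(x)$. The first step is accepted, and Theorem 2.1 applies from $x_1$ on.

These properties persist under small $C^2$ perturbations on a compact ball containing $X$ and $\bar B(0,2r)$. Polynomial maps are dense in that topology. ∎

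### 5.3. Proof of Theorem 2.3

Here $\sigma=0$, so $\theta=2$. Take the cycle
$$(\nu_1,\nu_2,\nu_3)=(10,1,100),\qquad\Sigma_1=\Sigma_2=\emptyset,\qquad\Sigma_3=\{10^{-2},10^{-1},1,10\},$$
and the data $\omega=5$, $\Lambda=\operatorname{diag}(15,10)$, $\gamma=(0,\sqrt{50})$. Then $G\succeq0$ has rank $2$ and trace $30$. The function
$$\pi_\mu=\frac{2}{3\mu}+\frac1{3(15+\mu)}$$
is decreasing, and
$$\pi_{10}=\tfrac2{25},\qquad\pi_1=\tfrac{11}{16},\qquad\kappa=\tfrac{1150}{11},\qquad\kappa\pi_{10}=\tfrac{92}{11},\qquad\kappa\pi_1=\tfrac{575}8.$$
With $u=\sqrt{81/968}$, we have $u_{10}=(0,u)$ and $u_1=(0,2u)$. Hence $K=\operatorname{diag}(k_0,k_1)$, where
$$k_0=\tfrac1{25}+\tfrac1{16}+\tfrac1{115},\qquad k_1=\tfrac3{20}+\tfrac{81}{968}\big(\tfrac2{25}+\tfrac{11}4-\tfrac{23}2\big)\in(-1,0).$$

Let $\phi=(200,1/u)$, so that $\phi^TK\phi>0$, and set
$$S=2K^{-1}-\frac{\phi\phi^T}{\phi^TK\phi}.$$
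Then $SK\phi=\phi$, and the other eigenvalue of $SK$ is $2$. This is condition (a). Moreover $\det S=2/\det K<0$.

For condition (b), we have $t_2=-92/11$ and $t_3=39514/88>449$. Thus
$$\bar Q_{10}(t_1)>3200-\tfrac{28}{55}>0,\qquad\bar Q_1(t_2)>5000-\tfrac{11}{16}\cdot\tfrac{559}8\cdot\big(\tfrac{70}{11}\big)^2>0.$$
Also $\bar Q_{100}(t_3)>0$, because $\kappa\pi_{100}=1$. For $0<\mu\le10$,
$$u_\mu^T\phi\ge0,\qquad\phi^TR_\mu\phi<2700,\qquad\pi_\mu(\kappa\pi_\mu-2)\ge\tfrac{28}{55},$$
so $\bar Q_\mu(t_3)<5400-\frac12\,449^2<0$. By Lemma 4.3, the cycle is stable for $(G,H)$, for some invertible $H$ of index $1$.

By the Schur-Horn theorem, a symmetric matrix is orthogonally similar to one with constant diagonal. Rotate $(G,H)$ so that $\operatorname{Diag}G=10I$. For least squares $\nabla^2_{yy}h=J^TJ$, so on a $\delta$-close problem
$$\lambda\operatorname{Diag}(J^TJ)=10\lambda I+O(\delta)$$
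for the finitely many values of $\lambda$ involved. Remark 3 applies with $\mu=10\lambda$.

Shift the cycle so that it begins with phase 3, and apply Lemma 4.2 with $m=3$. From $x_0\in U$, the algorithm rejects $\lambda=10^{-3},\dots,1$ and accepts $\lambda=10$. The next two iterations accept their first trials, $1$ and $10^{-1}$. The following one rejects $10^{-2},10^{-1},1$ and accepts $10$ again. So Marquardt's rule follows the cycle forever. ∎

### 5.4. Proof of Theorem 2.4

The first two steps follow the strategy of [5, 10].

*Preimages of null sets.* The step $d=p_\mu(x)-x$ solves
$$\Gamma(x,d)+\mu d=0,\qquad\Gamma(x,d)=\nabla F(x)^T\nabla g\big(F(x)+\nabla F(x)d\big).$$
Since $\partial_d\Gamma\succeq0$, the implicit function theorem shows that $p_\mu(x)$ is $C^1$ in $(x,\mu)$, with
$$\nabla p_\mu(x)=I-(\partial_d\Gamma+\mu I)^{-1}\partial_x\Gamma.$$
For fixed $x$, the map $\Gamma$ and its two partial derivatives are analytic in $d$. Hence $\det\nabla p_\mu(x)$ is analytic in $\mu>0$. It tends to $1$ as $\mu\to\infty$, so it has at most countably many zeros.

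By Fubini's theorem, for almost every $\mu$ the map $p_\mu$ is a local diffeomorphism outside a closed null set. Preimages of null sets under such a map are null. For almost every $\underline\mu$, this holds for all $\mu\in\Theta$.

We also require that $\lambda_{\max}(H-G)\notin\Theta$ at every nondegenerate critical point, with $G,H$ as in (2). These points are isolated, so this excludes only countably many values of $\underline\mu$.

*Proof of item 1.* Let $\mu,\nu\in\Theta$. Each strict saddle is a fixed point of $p_\nu\circ p_\mu$, with Jacobian $T_\nu T_\mu$ by (3). By Lemma 3.3, Theorem 3.2 applies there. Countably many of the resulting neighborhoods cover all strict saddles.

Let $Z_0$ be the union of the corresponding null sets, over all pairs $(\mu,\nu)$. Let $Z$ be the union of $Z_0$ and its preimages under all finite compositions of the maps $p_\mu$, $\mu\in\Theta$. Then $Z$ is null. If $x_k$ tends to a strict saddle and $\mu_{k+2}=\mu_k$ for all large $k$, then some $x_k$ lies in $Z_0$, and so $x_0\in Z$.

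*Proof of item 2.* Let $\sigma=1$, and suppose that $x_k\to\bar x$, a strict saddle of index at least $n-1$. We show that $\mu_k$ is eventually constant, which contradicts item 1. This is clear if some $x_k$ equals $\bar x$, so assume otherwise.

Take $G,H$ from (2) and let $\mu_*=\lambda_{\max}(H-G)$. Let $\nu$ be the smallest element of $\Theta$ greater than $\mu_*$. Since $M_\nu-H\succ0$, (5) shows that $\nu$ passes the test near $\bar x$. Thus $\mu_k\le\nu$ for large $k$. If $H\preceq0$, then $\nu=\underline\mu$ and we are done.

Otherwise $H$ has one positive and $n-1$ negative eigenvalues, so $\mu_*\notin\Theta$. Let $\mu\in\Theta$ with $\mu<\nu$. Then $\mu<\mu_*$, so the matrix $A=P_\mu^{1/2}HP_\mu^{1/2}$ has one eigenvalue greater than $1$. Its other eigenvalues are negative. Hence
$$H-HP_\mu H=M_\mu^{1/2}(A-A^2)M_\mu^{1/2}\prec0.$$
By (3) and (4),
$$V_\mu(x)=f(\bar x)+\tfrac12(x-\bar x)^T(H-HP_\mu H)(x-\bar x)+o(\|x-\bar x\|^2).$$
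So $\bar x$ is a strict local maximizer of the value function $V_\mu$. Accepting $\mu$ at a late iteration would give
$$f(x_{k+1})\le V_\mu(x_k)<f(\bar x),$$
which is impossible because $f(x_k)$ decreases to $f(\bar x)$. There are finitely many such $\mu$, so $\mu_k=\nu$ for all large $k$. ∎
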